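# Superlinear convergence in nonsmooth optimization at the smoothness threshold via weighted homogeneous models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a maximum of smooth selection functions that grows with order $p$ around its minimum. The bundle method of Gebken and Ulbrich has superlinearly convergent serious steps if the selection functions are $C^{p+1}$ and their first $p$ derivatives are available. For finitely many selection functions, it is also superlinear in oracle calls. We show that $C^p$ selection functions and function values alone suffice for superlinear convergence, with every evaluation counted. The index set may be infinite, provided that the Taylor polynomials at the minimum form a subanalytic set, as in eigenvalue optimization. More generally, the objective only has to be asymptotically equivalent to a Lipschitz subanalytic function. We first show that such objectives have weighted homogeneous models that determine their own coordinate systems. We then track these coordinates by solving one linear system per iteration, and we globalize the method so that it needs no parameters. Finally, we prove that the smoothness requirement is sharp: for $C^{p-1,1}$ selection functions, no deterministic method is superlinear.

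## 1 Introduction

In smooth optimization, superlinear convergence needs exactly as many derivatives as it takes to see the growth of the objective. At a minimum with quadratic growth, Newton's method is superlinear for $C^2$ functions. Additional smoothness only improves this to an order larger than one. We ask whether the same holds for nonsmooth functions that are given by a black box.

Our starting point is the work of Gebken and Ulbrich [1] on functions $f=\max_{s\in S}f_s$ with a compact index set $S$ and growth of order $p$. They assume that the $f_s$ are $C^{q+1}$ for some $q\ge p$ and that the oracle returns $q$ derivatives of an active $f_s$. Their main theorem gives local convergence of the serious steps with R-order $(q+\sigma)/p$ for any $\sigma\in(0,1)$. For finite $S$, a serious step costs at most $|S|$ oracle calls, which yields a superlinear rate in oracle calls ([1], Thm. 4.4 and Cor. 4.5). We obtain such a rate under weaker requirements:

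| | Gebken and Ulbrich [1] | Cor. 5.2 below |
|---|---|---|
| Selection functions | $C^{p+1}$ | $C^p$ |
| Oracle | derivatives up to order $p$ | values of $f$ |
| Index set | finite | any compact set whose Taylor polynomials at the minimum form a subanalytic set |
| Input | $p$ and a small ball containing the minimum | none |

With the smoothness assumed in [1], our rate improves to an R-order larger than one per evaluation. We also show that $C^p$ cannot be weakened to $C^{p-1,1}$, and that some restriction on the index set is unavoidable.

Apart from [1] and its globalization [2], the closest results we know are the following.

- The $\mathcal{VU}$-algorithm [3] has superlinearly convergent serious steps for suitably structured convex functions. A derivative-free version [4] converges globally, using the values of the individual selection functions.
- The bundle Newton method of Lewis and Wylie [5] converges quadratically for finite maxima. It uses Hessians and the number of active pieces, and it assumes affinely independent gradients and strict complementarity.
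- SuperPolyak [6] is superlinear in oracle calls for semismooth functions with sharp growth and known optimal value.
- The five-point method of Mifflin and Strodiot [7] uses only values and is better than linear for certain piecewise $C^2$ functions of one variable.
- The bundle methods in [8, 9] have linear rates for convex piecewise smooth functions with quadratic growth.

Our idea is to replace Taylor models by weighted homogeneous ones. In suitable polynomial coordinates, and after scaling each variable at its own speed, $f-f(x^*)$ is close to a function that satisfies Euler's identity. This identity gives linear equations for the error in the current coordinates. For equal weights and sharp growth, these are the equations behind [6]. The main difficulty is to find coordinates and weights for which the equations have a unique solution. We do so by combining several coordinate systems in a tree. Our changes of variables follow the classical idea of adapting coordinates to a Newton polyhedron [10, 11].

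The result concerns asymptotic oracle complexity in exact arithmetic. The cost of an iteration of the local method is bounded in terms of $n$ and $p$ alone, but the bound is very large, and the globalization relies on enumeration. We do not claim practical efficiency.

Sec. 2 states the assumptions, and Sec. 3 constructs the models. Sec. 4 contains the local method, and Sec. 5 contains its globalization and the main theorem. Sec. 6 proves the lower bounds, and Sec. 7 lists open questions.

## 2 Preliminaries

A sequence $(z^l)_l$ converges *R-superlinearly* to $x^*$ if $\|z^l-x^*\|^{1/l}\to0$. It converges with *R-order* $Q>1$ if $\|z^l-x^*\|\le C\exp(-cQ^l)$ for some $C,c>0$.

For $t>0$ and $w,u\in\mathbb R^n$, let $t^wu:=(t^{w_i}u_i)_i$. When $w$ is fixed, we denote this map by $\delta_t$. For $\rho\in\mathbb R^n_{>0}$, let $\rho u:=(\rho_iu_i)_i$ and $\rho^\gamma:=\prod_i\rho_i^{\gamma_i}$. A vector field $\xi=\sum_i\xi_i\partial_i$ acts on functions by $\xi b:=\sum_i\xi_i\partial_ib$. The *$w$-degree* of the monomial $u^\gamma$ is $\langle w,\gamma\rangle$, and that of the field $u^\gamma\partial_i$ is $\langle w,\gamma\rangle-w_i$.

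"Subanalytic" always means globally subanalytic; see [12]. This class contains the semialgebraic sets and functions and is closed under first-order definitions, such as compositions, suprema and limits. A subanalytic set is a Lebesgue null set if and only if it is nowhere dense, and in $\mathbb R$ such a set is finite. We use the preparation theorem of Lion and Rolin [13] in the form of [14], Def. 2.3 and Thm. 2.4.

**Theorem 2.1.** *Let $G$ be a subanalytic function on a subanalytic set $X\subseteq\mathbb R^m\times\mathbb R$. Then $X$ is a finite disjoint union of graphs $\{y=c(x)\}$ and bands $\{c_-(x)<y<c_+(x)\}$ over subanalytic bases, where a bound may be infinite, such that on each band*
$$G(x,y)=a(x)\,|y-\theta(x)|^r\,V(\varphi(x,y)),\qquad \varphi_i(x,y)=a_i(x)\,|y-\theta(x)|^{r_i}.$$
*Here $r,r_i\in\mathbb Q$, the functions $c,c_\pm,a,a_i,\theta$ are analytic and subanalytic on the base, and $y\ne\theta(x)$ on the band. The map $\varphi$ is bounded, and $V$ is analytic and has no zeros on a neighborhood of the closure of its image.*

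Let $U\subseteq\mathbb R^n$ be open, $f:U\to\mathbb R$, $x^*\in U$ and $f^*:=f(x^*)$.

**Assumption (H1).** There are $p\in\mathbb N$ and $\beta>0$ with
$$f(x)\ge f^*+\beta\|x-x^*\|^p\qquad\forall x\in U.\tag{2.1}$$
Moreover, there is a subanalytic $g:\mathbb R^n\to\mathbb R$ with $g(0)=0$ that is Lipschitz near $0$ and satisfies
$$f(x^*+u)-f^*=(1+o(1))\,g(u)\qquad(u\to0).\tag{2.2}$$

**Assumption (H2).** (H1) holds, and the term $o(1)$ in (2.2) is $O(\|u\|^\eta)$ for some $\eta>0$.

**Oracle.** For $x\in\mathbb R^n$, we receive $f(x)$ if $x\in U$ and $+\infty$ otherwise.

The function $g$ is not known to the method. The objective itself need not be subanalytic, or even continuous away from $x^*$.

**Lemma 2.2.** *Assume (2.1). Then (H1) holds in each of the following cases, and (H2) holds if $C^p$ is replaced by $C^{p+1}$.*

*(a) We have $f=\max_{s\in S}f_s$, where $S$ is compact and the $f_s$ are $C^p$, with all derivatives up to that order continuous in $(s,x)$. The Taylor polynomials $T_s$ of degree $p$ of $f_s$ at $x^*$ form a subanalytic subset of the space of polynomials of degree at most $p$.*

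*(b) Near $x^*$, the function $f$ is a finite composition of $C^p$ maps and locally Lipschitz subanalytic maps between open sets.*

*Proof.* By (2.1), it suffices to find $g$ with $f(x^*+u)-f^*-g(u)=o(\|u\|^p)$, or $O(\|u\|^{p+1})$ for (H2).

In (a), take $g(u)=\max_sT_s(x^*+u)-f^*$. Compactness of $S$ bounds the coefficients and makes the Taylor remainders uniform in $s$.

In (b), replace each $C^p$ map by its Taylor polynomial of degree $p$ at the argument it receives for $x=x^*$. By induction along the composition, each intermediate result stays Lipschitz near $x^*$ and changes by a term of the required order. $\square$

Case (a) covers every finite $S$. It also covers $f=\lambda_{\max}(A(\cdot))$ for any $C^p$ map $A$ into the symmetric matrices. Indeed, for $f_s=s^\top A(\cdot)s$, the $T_s$ form a polynomial image of the unit sphere.

## 3 Weighted homogeneous models and rigidity

This section concerns only the function $g$ from (H1). Note that $g(u)\ge\frac\beta2\|u\|^p$ near $0$.

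### 3.1 Leading forms

**Lemma 3.1.** *Let $G:\mathbb R^n\to\mathbb R$ be subanalytic and $w\in\mathbb Q^n$. There are an open subanalytic set $\Omega_w$ of full measure, some $d\in\mathbb N$, and a locally constant function $\alpha_w:\Omega_w\to\mathbb Q$ with finitely many values, such that $t^{-\alpha_w(u)}G(t^wu)$ extends to an analytic function of $(u,t^{1/d})$ near each point of $\Omega_w\times\{0\}$. Its value $b_w(u)$ at $t=0$ is subanalytic in $u$, and it is nonzero unless $G(t^wu)=0$ for all small $t$.*

*Proof.* Apply Thm. 2.1 to $(u,t)\mapsto G(t^wu)$ on $\mathbb R^n\times(0,\infty)$. For each $u$, one band contains $(u,t)$ for all small $t$. Let $\Omega_w$ consist of the points near which this band stays the same and each of $a,a_i,\theta$ vanishes either identically or nowhere.

Where $\theta\ne0$, the prepared expression is analytic in $(u,t)$ near $t=0$, and we take $\alpha_w=0$. Where $\theta=0$, boundedness of $\varphi$ forces $r_i\ge0$ whenever $a_i\ne0$, and we take $\alpha_w=r$. $\square$

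We call $b_w$ the *leading form* and $\alpha_w$ its *order*. Let $\chi_w$ be the indicator function of the set where $\alpha_w$ is largest. Since $b_w(s^wu)=s^{\alpha_w(u)}b_w(u)$ for $s$ near $1$, Euler's identity holds on $\Omega_w$:
$$Eb_w=\alpha_wb_w,\qquad E:=\sum\nolimits_iw_iu_i\partial_i.\tag{3.1}$$

The next lemma describes the dependence on $w$. A *cell* of a finite family of hyperplanes is a set on which each defining affine function has a prescribed sign in $\{-,0,+\}$.

**Lemma 3.2.** *Let $G$ be subanalytic and positive on a punctured neighborhood of $0$.*

*(a) There are finitely many rational hyperplanes such that, up to null sets, $b_w$ and $\chi_w$ are the same for all $w\in\mathbb Q^n_{>0}$ in one cell.*

*(b) Let $w\in\mathbb Q^n_{>0}$ and $v\in\mathbb Q^n$. There are a function $b'$ and functions $\alpha^0,\alpha^1$ with finitely many values such that, for all small rational $\varepsilon>0$ and almost all $u$,*
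$$b_{w+\varepsilon v}(u)=b'(u),\qquad\alpha_{w+\varepsilon v}(u)=\alpha^0(u)+\varepsilon\alpha^1(u).$$
*Moreover, for almost all $u$, we have $\alpha_w(s^vu)=\alpha^0(u)$ for small $s>0$, and*
$$s^{-\alpha^1(u)}\,\nabla_u\big[b_w(s^vu)\big]\to\nabla b'(u)\qquad(s\to0).$$

*Proof.* **Part 1:** Given a finite set $\Gamma\subseteq\mathbb Q^n$, we say that a sequence of vectors $\rho\in\mathbb R^n_{>0}$ has *type* $\tau:\Gamma\to\{0,1,\infty\}$ if $\rho^\gamma\to\tau(\gamma)$ for all $\gamma\in\Gamma$. We claim that every subanalytic $G$, positive or not, admits a $\Gamma$ with the following property. For each type $\tau$ and almost all $u$, there are $\gamma_\tau(u)\in\Gamma$ and $b_\tau(u)\in\mathbb R$ such that
$$G(\rho u)=\rho^{\gamma_\tau(u)}\,b_\tau(u)\,(1+o(1))\tag{3.2}$$
along every sequence of type $\tau$.

We use induction on $n$, the case $n=0$ being trivial. Write $u=(u',u_n)$ and prepare $G$ in the last variable. Apply the claim to the indicator functions of the bases and to all finite $c,c_\pm,a,a_i,\theta$, extended by zero.

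Let $h$ be one of $c,c_\pm,\theta$, with $h(\rho'u')=\rho^\gamma b(u')(1+o(1))$. Enlarge $\Gamma$ so that the type determines the limit of $\rho^\gamma/\rho_n$. If $u_n\notin\{0,b(u')\}$, then $\rho_nu_n-h(\rho'u')$ is asymptotic to one of
$$\rho_nu_n,\qquad\rho_n(u_n-b(u')),\qquad-\rho^\gamma b(u'),$$
with a nonzero coefficient. Hence $\rho u$ eventually lies in a single band, which is determined by $u$ and $\tau$.

On this band, the factor $a|y-\theta|^r$ and all $\varphi_i$ have the form (3.2), with exponents from a fixed finite set. Add these exponents to $\Gamma$. Since $\varphi$ is bounded, it then converges to a limit determined by $u$ and $\tau$. So $V(\varphi)$ has a nonzero limit, which proves the claim.

**Part 2:** For $\rho=(t^{w_i})_i$ with $t\to0$, the type depends only on the signs of $\langle\gamma,w\rangle$, $\gamma\in\Gamma$. By (3.2), $b_w=b_\tau$ and $\alpha_w=\langle\gamma_\tau,w\rangle$ almost everywhere. Thus (a) holds for the hyperplanes $\langle\gamma,w\rangle=0$ and $\langle\gamma-\gamma',w\rangle=0$ with $\gamma,\gamma'\in\Gamma$.

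**Part 3:** Let $\tau$ be the type that belongs to $w+\varepsilon v$ for small $\varepsilon>0$. Put $b'=b_\tau$, $\alpha^0=\langle\gamma_\tau,w\rangle$ and $\alpha^1=\langle\gamma_\tau,v\rangle$. This gives the first assertion of (b).

By Fubini's theorem, for almost all $u$ the subanalytic set $\{s>0:s^vu\notin\Omega_w\}$ is null and hence finite. Take any sequence $s\to0$. For every sequence $t\to0$ that decreases sufficiently fast, $\rho=(t^{w_i}s^{v_i})_i$ has type $\tau$, and comparing (3.2) with Lem. 3.1 gives
$$t^{\alpha_w(s^vu)-\alpha^0(u)}\,\frac{b_w(s^vu)}{s^{\alpha^1(u)}\,b'(u)}\to1.$$
As $t$ may decrease arbitrarily fast, its exponent is eventually zero. Therefore $b'$ and $\alpha^1$ are, almost everywhere, the leading form and the order of $b_w$ for the weights $v$. Lem. 3.1, applied to $b_w$ and $v$, gives the convergence of the gradients. $\square$

### 3.2 Models and their symmetries

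Let $\mathcal T$ be a finite rooted tree whose root has depth $1$ and whose leaves all have depth $n$. Each node $\nu$ carries a variable $u_\nu$. For a leaf $\ell$, the projection $\pi_\ell:\mathbb R^{\mathcal T}\to\mathbb R^n$ lists the variables on the path from the root to $\ell$.

A map $H:\mathbb R^{\mathcal T}\to\mathbb R^{\mathcal T}$ is *triangular* if $H_\nu(u)=u_\nu+P_\nu(u)$, where $P_\nu$ is a polynomial in the variables of the proper ancestors of $\nu$. Triangular maps form a group under composition.

A *frame* is a pair $(\mathcal T,H)$ with $H$ triangular and $H(0)=0$. A *model* is a frame together with weights $w\in\mathbb Q^{\mathcal T}_{>0}$. For each leaf, $G_\ell:=g\circ\pi_\ell\circ H$ depends only on the $n$ variables $\pi_\ell(u)$. In these variables it is $g$ composed with a diffeomorphism that fixes $0$. Near $0$, it is therefore Lipschitz and bounded below by a positive multiple of $\|\pi_\ell(u)\|^p$. We write $\Omega_\ell,\alpha_\ell,b_\ell,\chi_\ell$ for the objects of Sec. 3.1 that belong to $G_\ell$ and $w$, regarded on $\mathbb R^{\mathcal T}$. Both $\alpha_\ell$ and $b_\ell$ are positive.

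Let $\mathfrak n$ be the space of fields $\xi=\sum_\nu\xi_\nu\partial_\nu$ in which $\xi_\nu$ is a polynomial in the variables of the proper ancestors of $\nu$, with all monomials of $w$-degree less than $w_\nu$. It is finite-dimensional and closed under Lie brackets. Its elements describe the coordinate errors that grow when the scale $t$ is reduced.

**Definition 3.3.** A field $\xi\in\mathfrak n$ is a *symmetry* of the model if for every leaf $\ell$ there is some $c_\ell\in\mathbb R$ with $\xi b_\ell=c_\ell\chi_\ell$ almost everywhere. The space of symmetries is denoted by $\mathfrak h$. The model is *rigid* if $\mathfrak h=\{0\}$.

The constants $c_\ell$ account for the unknown optimal value. As an example, let $g(u)=|u_2-u_1^2|+u_1^4$ and let $\mathcal T$ be a path. For $H=\mathrm{id}$ and $w=(1,2)$, the leading form $|u_2-u_1^2|$ has the symmetry $\partial_1+2u_1\partial_2$. For $H(u)=(u_1,u_2+u_1^2)$ and $w=(1,4)$, the leading form is $|u_2|+u_1^4$, and the model is rigid.

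**Lemma 3.4.** *Fix a frame.*

*(a) If $\nu$ and $\nu'$ lie on the path to $\ell$ and $w_\nu>pw_{\nu'}$, then $\partial_\nu b_\ell=0$.*

*(b) As a function of $w$, the space $\mathfrak h$ is constant on the cells of finitely many rational hyperplanes.*

*(c) Let $\xi\ne0$ be a symmetry for $w$, and let $v\in\mathbb Q^{\mathcal T}$. The sum $\xi'$ of the terms of lowest $v$-degree in $\xi$ is a symmetry for $w+\varepsilon v$, for all small rational $\varepsilon>0$.*

*(d) The space $\mathfrak h$ is closed under Lie brackets and contains the $w$-homogeneous parts of its elements.*

*(e) Let $\Phi$ be triangular and commute with all $\delta_t$. Then the symmetries for $H\circ\Phi$ are the pullbacks under $\Phi$ of those for $H$.*

*Proof.* (a) The growth of $G_\ell$ gives $\alpha_\ell\le pw_{\nu'}$. A bounded change of $u_\nu$ changes $G_\ell(t^wu)$ by $O(t^{w_\nu})=o(t^{\alpha_\ell})$.

(b) This follows from Lem. 3.2(a) if we only consider weights in a compact subset of $\mathbb R^{\mathcal T}_{>0}$, which is how (b) is meant and used below. On such a set only finitely many monomials can occur in $\mathfrak n$, and each occurs on one side of a rational hyperplane.

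(c) The strict inequalities that define $\mathfrak n$ persist for small $\varepsilon$, so $\xi'$ lies in the space $\mathfrak n$ for $w+\varepsilon v$. Let $e$ be the $v$-degree of $\xi'$. Fix a leaf and use the notation of Lem. 3.2(b). For almost all $u$,
$$c_\ell\,\chi_\ell(s^vu)=(\xi b_\ell)(s^vu)=s^{e+\alpha^1(u)}\big(\xi'b'(u)+o(1)\big)\qquad(s\to0).$$
For small $s$, the left-hand side equals $c_\ell$ on $A:=\{\alpha^0=\max\alpha_\ell\}$ and zero elsewhere. If $c_\ell=0$, then $\xi'b'=0$.

If $c_\ell\ne0$, then $\alpha^1\le-e$ almost everywhere on $A$. Moreover, $\xi'b'$ equals $c_\ell$ on $A\cap\{\alpha^1=-e\}$ and zero elsewhere. This set is either null or, up to a null set, the set where $\alpha^0+\varepsilon\alpha^1$ is largest. In both cases $\xi'$ satisfies Def. 3.3.

(d) The bracket of two symmetries annihilates every $b_\ell$, since $\chi_\ell$ is locally constant. For the second assertion, apply (c) repeatedly with $v=w$.

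(e) The functions $\alpha_\ell,b_\ell,\chi_\ell$ are replaced by their compositions with $\Phi$. The pullback preserves the triangular structure and the $w$-degree of a field, so it maps $\mathfrak n$ onto itself. $\square$

### 3.3 Existence of rigid models

Let $\mathcal N$ be the group of triangular maps for which all monomials of $P_\nu$ have $w$-degree less than $w_\nu$. Constant terms are allowed.

**Theorem 3.5.** *There is a rigid model with $H\in\mathcal N$, at most $2^{n-1}$ leaves, and all weights in $[(2p)^{1-n},2p]$.*

*Proof.* **Part 1 (the induction).** Call rational weights *feasible* if the root has weight $1$ and $(2p)^{1-k}\le w_\nu\le2p$ for every node of depth $k$.

Suppose that a frame has only one node at each of the depths $1,\dots,k$. We name these nodes $1,\dots,k$, call $(H_1,\dots,H_k)$ the *$k$-trunk* of the frame, and write $\xi^{\le k}:=\sum_{i\le k}\xi_i\partial_i$. A model on such a frame is

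- *$k$-rigid* if the map $\xi\mapsto\xi^{\le k}$ is injective on $\mathfrak h$;
- *$k$-flat* if the image of $\mathfrak h$ under this map contains $\partial_1,\dots,\partial_k$.

We prove the following statement for $k=n,\dots,1$.

> $(S_k)$ For every $k$-trunk, there is a finite list of frames with this trunk, each with at most $2^{n-k}$ leaves, with the following property. Any feasible $w_1,\dots,w_k$ extend to feasible weights on one of these frames such that the model is $k$-rigid and not $k$-flat.

The root component of a field in $\mathfrak n$ is constant. A model that is $1$-rigid and not $1$-flat is therefore rigid.

For $k=n$, the tree is a path, and every model is $n$-rigid. If it were $n$-flat, then $\nabla b_\ell=\chi_\ell c$ for some $c\in\mathbb R^n$. By (3.1), $\chi_\ell(u)\sum_iw_ic_iu_i=\alpha_\ell(u)b_\ell(u)>0$ for almost all $u$, which is impossible. So $(S_n)$ holds.

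**Part 2 (two observations).**

*(i) If the weights in a cell make a frame $k$-rigid, then so do all feasible weights in the closure of this cell.*

Otherwise, take a symmetry $\xi\ne0$ with $\xi^{\le k}=0$ at a point of the closure. Lem. 3.4(c), applied in a direction that points into the cell, gives a contradiction.

*(ii) Suppose that a model is $k$-rigid and not $k$-flat, and that for each $i<k$ it has a symmetry $\xi^i$ with $(\xi^i)^{\le k}=\partial_i$. Then it is $(k-1)$-rigid.*

Otherwise, there is a symmetry $\xi$ with $\xi^{\le k}=\zeta\,\partial_k$ for a nonzero polynomial $\zeta(u_1,\dots,u_{k-1})$. We have $[\xi^i,\xi]^{\le k}=(\partial_i\zeta)\,\partial_k$. Repeated brackets turn $\zeta$ into a nonzero constant, so the model is $k$-flat.

**Part 3 (construction of the list).** Assume $(S_k)$ for some $k\ge2$, and fix a $(k-1)$-trunk.

Consider a model with a $k$-trunk that is both $(k-1)$-rigid and $(k-1)$-flat. For each $i<k$, it has a unique symmetry $\xi^i$ with $(\xi^i)^{\le k-1}=\partial_i$. Let $\zeta_i$ be its $k$-th component. By Lem. 3.4(d) and $(k-1)$-rigidity, the $\xi^i$ are homogeneous and commute. Thus $\partial_i\zeta_j=\partial_j\zeta_i$, and $\zeta_i=\partial_iR$ for a unique polynomial $R(u_1,\dots,u_{k-1})$ that is zero or homogeneous of $w$-degree $w_k$. We call the model *straight* if $R=0$.

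Let $\Phi$ replace $u_k$ by $u_k+R$ and fix all other variables. By Lem. 3.4(e), the frame $H\circ\Phi$ with the same weights is $(k-1)$-rigid, $(k-1)$-flat and straight. We call this frame a *straightening* of $H$. By Lem. 3.4(b), a frame has only finitely many straightenings as the feasible weights vary.

Let $\mathcal F_0$ be the list from $(S_k)$ for the given trunk, extended by $H_k=u_k$. Obtain $\mathcal F_{j+1}$ from $\mathcal F_j$ by adding all straightenings of its members, together with the lists from $(S_k)$ for their $k$-trunks. All these sets are finite.

Let $J$ bound the number of monomials in $u_1,\dots,u_{k-1}$ of $w$-degree at most $p$, uniformly over feasible weights. Our list for $(S_{k-1})$ consists of $\mathcal F_J$ and of all frames obtained by gluing two members of $\mathcal F_J$ with the same $k$-trunk along the nodes $1,\dots,k$.

**Part 4 (a maximal weight).** Fix feasible $w_1,\dots,w_{k-1}$. In Parts 4 and 5, all models have feasible weights that extend these. Suppose, for a contradiction, that every $(k-1)$-rigid model from our list is $(k-1)$-flat.

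For $j\le J$, let $m_j$ be the largest value of $w_k$ among the $(k-1)$-rigid models with frame in $\mathcal F_j$. To see that such models exist, apply $(S_k)$ with $w_k=(2p)^{1-k}$. Then $\partial_1,\dots,\partial_{k-1}$ are symmetries by Lem. 3.4(a), and (ii) applies. The maximum is attained at rational weights by Lem. 3.4(b) and (i). Furthermore $m_j\le p$, because $\partial_k$ is a symmetry whenever $w_k>p=pw_1$.

We claim that for some $j\le J$, the maximum $m_j$ is attained by a straight model. If not, then each $m_j$ is the $w$-degree of a monomial of some $R\ne0$. We also have $m_j<m_{j+1}$ for $j<J$, since otherwise straightening a maximizer for $m_j$ would give a straight maximizer for $m_{j+1}$. This produces $J+1$ distinct degrees of at most $p$, contrary to the choice of $J$.

Fix such a $j$ and a straight maximizer $M^+$.

**Part 5 (gluing).** The list from $(S_k)$ for the $k$-trunk of $M^+$ is contained in $\mathcal F_j$. For every rational $w_k\in(m_j,2p]$, it supplies a model that is $k$-rigid and not $k$-flat. There are finitely many frames and cells, and cells are convex. Hence, on one of these frames, there are feasible weights $w+\varepsilon v$ with
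$$w_k=m_j,\qquad v_k>0,\qquad v_i=0\quad(i<k),$$
such that the corresponding models $M^-_\varepsilon$ are $k$-rigid and not $k$-flat for all small rational $\varepsilon>0$. By (i), $M^-_0$ is $k$-rigid.

Glue $M^+$ and $M_0^-$ along the nodes $1,\dots,k$. The result is $(k-1)$-rigid. Indeed, a symmetry with $\xi^{\le k-1}=0$ vanishes on $M^+$, so $\xi^{\le k}=0$, and then it vanishes on $M_0^-$ as well.

By our supposition, the glued model is $(k-1)$-flat. Since $M^+$ is straight, the corresponding symmetries satisfy $(\xi^i)^{\le k}=\partial_i$ for $i<k$. Restrict them to $M_0^-$ and take their terms of lowest $v$-degree. By Lem. 3.4(c), we obtain nonzero symmetries of $M^-_\varepsilon$ whose first $k$ components are either $\partial_i$ or zero. Zero is excluded by $k$-rigidity.

Now (ii) shows that $M^-_\varepsilon$ is $(k-1)$-rigid. Its $k$-th weight exceeds $m_j$, which is a contradiction. This proves $(S_{k-1})$, and $(S_1)$ yields a rigid model.

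**Part 6 (reduction to $\mathcal N$).** Starting at the root, define a triangular map $\Pi$ by $\Pi_\nu=u_\nu-Q_\nu$, where $Q_\nu$ is the sum of the terms of $P_\nu\circ\Pi$ of $w$-degree at least $w_\nu$. Then $H\circ\Pi\in\mathcal N$ and $H(\Pi(0))=0$.

As $t\to0$, the maps $\delta_t^{-1}\circ\Pi\circ\delta_t$ converge to a triangular map $\Pi_0$ that commutes with all $\delta_t$. By Lem. 3.1, the frames $H\circ\Pi$ and $H\circ\Pi_0$ have the same leading forms and orders almost everywhere. By Lem. 3.4(e), $H\circ\Pi$ is rigid. $\square$

To turn a rigid model into a method, three issues remain.

- **(C1)** The coordinates must be corrected without knowing the leading forms.
- **(C2)** The remaining error grows whenever the scale is reduced.
- **(C3)** The tree, the weights and the speed of convergence in (2.2) are unknown.

Sec. 4 deals with (C1) and (C2), and Sec. 5 deals with (C3).

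## 4 Local method with R-superlinear convergence

Multiplying all weights by one positive number does not affect rigidity. From now on, we normalize them by $\max_\nu w_\nu=1$ and put $\kappa:=\frac12\min_\nu w_\nu$. Elements of $\mathcal N$ and $\mathfrak n$ are measured by the maximum norm of their coefficients. The group operations of $\mathcal N$ are polynomial in these coefficients.

To address (C1), we show that a change of coordinates can be recovered from its effect on the Euler field $E=\sum_\nu w_\nu u_\nu\partial_\nu$. This is a simple case of the Poincaré–Dulac normal form.

**Lemma 4.1.** *For each $e\in\mathcal N$, there is a unique $\xi=\Xi(e)\in\mathfrak n$ with*
$$(E+\xi)\,e_\nu=w_\nu e_\nu\qquad\forall\nu\in\mathcal T.\tag{4.1}$$
*The map $\Xi:\mathcal N\to\mathfrak n$ is a diffeomorphism.*

*Proof.* For $e_\nu=u_\nu+P_\nu$, equation (4.1) reads $\xi_\nu=(w_\nu-E-\xi)P_\nu$. The right-hand side involves $\xi$ only at proper ancestors of $\nu$, so it determines $\xi$ recursively.

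Conversely, order the monomials allowed in $P_\nu$ by $w$-degree. The operator $\xi$ lowers this degree, so $w_\nu-E-\xi$ is triangular with diagonal entries $w_\nu-\langle w,\gamma\rangle>0$. Thus $P_\nu$ is determined by $\xi$ and depends smoothly on it. $\square$

By the chain rule, (3.1) and (4.1) give
$$(E+\Xi(e))(b_\ell\circ e)=(\alpha_\ell b_\ell)\circ e.\tag{4.2}$$
This equation is linear in $\Xi(e)$, and its coefficients can be estimated from values of $f$.

**Algorithm 4.1 (local method).**

*Require:* a tree $\mathcal T$ and normalized weights $w$; triples $(\ell_i,u^i,\alpha_i)$ consisting of a leaf, a point of $\mathbb R^{\mathcal T}$ and a number, for $i=1,\dots,N:=\dim\mathfrak n+1$; initial data $H^1\in\mathcal N$ and $t_1\in(0,1)$; a rule for choosing $\lambda_j\in(0,1)$.

For $j=1,2,\dots$:

1. Set $x^j=\pi_{\ell_1}(H^j(0))$ and evaluate $f(x^j)$.
2. For each $i$, let $F_i=f\circ\pi_{\ell_i}\circ H^j\circ\delta_{t_j}$. Compute $F_i(u^i)$ and the forward-difference gradient $d_i$ of $F_i$ at $u^i$ with step $\lambda_j^2$.
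3. Solve the following linear system for $(\xi,\theta)\in\mathfrak n\times\mathbb R$:
$$d_i^\top(E+\xi)(u^i)=\alpha_i\big(F_i(u^i)-\theta\big),\qquad i=1,\dots,N.\tag{4.3}$$
4. With $\hat e=\Xi^{-1}(\xi)$, set $H^{j+1}=H^j\circ\delta_{t_j}\circ\hat e^{-1}\circ\delta_{t_j}^{-1}$ and $t_{j+1}=\lambda_jt_j$.

Each $F_i$ depends on only $n$ variables, so an iteration needs $M:=(n+1)N+1$ evaluations.

**Theorem 4.2.** *Assume (H1). There are a tree, rational weights and rational triples with*
$$M\le(n+1)^2(2p)^{n^2},$$
*a map $H^*\in\mathcal N$, constants $r,\bar t,\bar\lambda>0$, and a nondecreasing function $\omega$ with $\omega(t)\to0$ for $t\to0$, such that the following holds. Put $e^j:=\delta_{t_j}^{-1}\circ(H^*)^{-1}\circ H^j\circ\delta_{t_j}$. If*
$$t_1\le\bar t,\qquad\|e^1-\mathrm{id}\|\le r,\qquad\omega(t_j)^{1/4}\le\lambda_j\le\bar\lambda\quad\forall j,\tag{4.4}$$
*then Alg. 4.1 is well-defined, evaluates $f$ only in $U$, and satisfies*
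$$\|x^j-x^*\|\le t_j^\kappa,\qquad f(x^j)-f^*\le t_j^\kappa\qquad\forall j.\tag{4.5}$$
*Under (H2), we have $\omega(t)=O(t^{\eta'})$ for some $\eta'>0$.*

*Proof.* **Part 1 (the data).** Take the model from Thm. 3.5 and normalize its weights. It has at most $n2^{n-1}$ nodes. The ratio of any two weights is at most $(2p)^n$, so each component of a field in $\mathfrak n$ has at most $(2p)^{n(n-1)}$ monomials. This gives the bound on $M$.

Define $H^*$ by adding the $k$-th coordinate of $x^*$ to $H_\nu$ for every node $\nu$ of depth $k$. Then $\pi_\ell\circ H^*=x^*+\pi_\ell\circ H$ for all leaves.

Let $\bar\alpha$ be the largest value of any $\alpha_\ell$. For each leaf $\ell$ and each rational $u\in\Omega_\ell$, consider the linear functional
$$(\xi,c)\mapsto\xi b_\ell(u)+\bar\alpha\,c\,\mathbf 1\{\alpha_\ell(u)=\bar\alpha\}\tag{4.6}$$
on $\mathfrak n\times\mathbb R$. If all these functionals vanish at $(\xi,c)$, then $\xi$ is a symmetry. Hence $\xi=0$, and then $c=0$. We can therefore choose $N$ pairs $(\ell_i,u^i)$ whose functionals form an invertible matrix. Put $\alpha_i:=\alpha_{\ell_i}(u^i)$ and $b_i:=b_{\ell_i}$.

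Choose small closed balls $B_i\subseteq\Omega_{\ell_i}$ around the points $u^i$. By Lem. 3.1 and (2.2), there is a nondecreasing $\omega$ with $\omega(t)\to0$ such that, for small $t$,
$$\Big|t^{-\alpha_i}\big(f(\pi_{\ell_i}H^*\delta_tu)-f^*\big)-b_i(u)\Big|\le\omega(t)\qquad\forall u\in B_i.\tag{4.7}$$
The arguments of $f$ in (4.7) lie within $O(t^{2\kappa})$ of $x^*$. Under (H2), we can thus take $\omega(t)=O(t^{1/d}+t^{2\kappa\eta})$.

**Part 2 (the linear system).** Suppose that $\|e^j-\mathrm{id}\|\le r$, and write $e,t,\lambda$ for $e^j,t_j,\lambda_j$. Once $r,\bar t,\bar\lambda$ are small, the constants below can be chosen independently of them and of $j$.

We have $H^j\circ\delta_t=H^*\circ\delta_t\circ e$, and $e$ maps the points used for $F_i$ in Step 2 into $B_i$. Since $\omega(t)\le\lambda^4$, estimate (4.7) yields
$$t^{-\alpha_i}\big(F_i(u^i)-f^*\big)=b_i(e(u^i))+O(\lambda^4),\qquad t^{-\alpha_i}d_i=\nabla(b_i\circ e)(u^i)+O(\lambda^2).$$

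Substitute $\theta=f^*+t^{\bar\alpha}c$ in (4.3) and divide row $i$ by $t^{\alpha_i}$. The linear part of this row becomes
$$(\xi,c)\mapsto t^{-\alpha_i}d_i^\top\xi(u^i)+\alpha_i\,t^{\bar\alpha-\alpha_i}c.$$
For small $r,\bar t,\bar\lambda$, it is arbitrarily close to (4.6). So the scaled system has a uniformly bounded inverse. By (4.2), the pair $(\Xi(e),0)$ solves it up to a residual $O(\lambda^2)$. Therefore $\xi=\Xi(e)+O(\lambda^2)$, and Lem. 4.1 gives
$$\|e\circ\hat e^{-1}-\mathrm{id}\|\le C\lambda^2.$$

**Part 3 (the next scale).** By Step 4,
$$e^{j+1}=\delta_\lambda^{-1}\circ e\circ\hat e^{-1}\circ\delta_\lambda.$$
This conjugation multiplies the coefficient of $u^\gamma$ in component $\nu$ by $\lambda^{\langle w,\gamma\rangle-w_\nu}\le\lambda^{-1}$. Hence $\|e^{j+1}-\mathrm{id}\|\le C\lambda\le r$, provided that $\bar\lambda\le r/C$. By induction, $\|e^j-\mathrm{id}\|\le r$ for all $j$.

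Finally, $x^j-x^*=\pi_{\ell_1}H(\delta_{t_j}e^j(0))=O(t_j^{2\kappa})$. By (2.2) and the Lipschitz continuity of $g$, also $f(x^j)-f^*=O(t_j^{2\kappa})$. Decreasing $\bar t$ gives (4.5). $\square$

**Remark 4.3.** For sufficiently small $t_1$, each of the following rules satisfies the last condition in (4.4).

(a) Any fixed $\lambda_j=\lambda\le\bar\lambda$. This gives an arbitrarily fast linear rate at a cost $M$ that does not depend on $\lambda$.

(b) The rule $\lambda_j=(\omega(t_j)+t_j)^{1/4}$. Then $\lambda_j\to0$, so $(x^j)_j$ converges R-superlinearly.

(c) Under (H2), the rule $\lambda_j=t_j^\sigma$ with $0<\sigma<\eta'/4$. This gives R-order $1+\sigma$.

For every fixed $t_1$, the admissible maps $H^1$ form a neighborhood of $H^*$ in $\mathcal N$. In particular, they include maps with rational coefficients.

## 5 Globalization

We address (C3) by trying out all rational data. Running all candidates in parallel, as in Levin's universal search [15], is not enough: the share of evaluations that a fast candidate receives might be too small. We therefore sort the candidates by the speed they promise and discard those whose promise is refuted, as in identification by enumeration [16].

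A *trial* is a run of Alg. 4.1 with rational data and one of the rules $\lambda_j=\lambda$ or $\lambda_j=t_j^\sigma$, where $\lambda\in(0,1)$ and $\sigma>0$ are rational. Each trial has its own numbers $M$ and $\kappa$.

- Class $0$ consists of the trials with the rule $\lambda_j=t_j^\sigma$.
- For $k\ge1$, class $k$ consists of the trials with a fixed $\lambda$ such that $\lambda^\kappa\le\exp(-4^kM)$.

Every class is countable, and we fix an enumeration of each.

**Algorithm 5.1 (global method).** In each class, one trial is active, initially the first. For $l=1,2,\dots$:

1. If $l$ is odd, evaluate $f$ at the next point of a fixed enumeration of $\mathbb Q^n$. If $l$ is $2^{k+1}$ times an odd number, perform the next evaluation of the active trial of class $k$.
2. Let $z^l$ be a point with the smallest value found so far.
3. Replace an active trial by the next one in its class if it has received the value $+\infty$, has met a singular system (4.3), or has an evaluated iterate with $f(x^j)-t_j^\kappa>f(z^l)$.

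This method is deterministic and has no input other than the dimension $n$. It produces $z^l$ after exactly $l$ evaluations.

**Theorem 5.1.** *If $f$ satisfies (H1), then the sequence $(z^l)_l$ generated by Alg. 5.1 converges R-superlinearly to $x^*$. If $f$ satisfies (H2), then it converges with an R-order larger than one.*

*Proof.* **Part 1:** By (2.2), $f$ is continuous at $x^*$. The evaluations with odd $l$ therefore ensure $f(z^l)\to f^*$. Consequently, an active trial that is never replaced satisfies
$$f(x^j)-f^*\le t_j^\kappa\qquad\forall j.\tag{5.1}$$
Conversely, a trial covered by Thm. 4.2 is never replaced, because $f(z^l)\ge f^*$.

By Rem. 4.3(a), every class $k\ge1$ contains such a trial. Under (H2), so does class $0$, by Rem. 4.3(c). In each of these classes, the active trial thus changes only finitely often, and the last one satisfies (5.1). Within the first $l$ evaluations, this last trial completes at least $l/(2^{k+2}M)-C_k$ iterations, where $C_k$ does not depend on $l$.

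**Part 2:** Let $k\ge1$. The last trial of class $k$ has $t_j^\kappa\le\exp(-4^kM(j-1))$. By (2.1) and (5.1), for all large $l$,
$$\beta\|z^l-x^*\|^p\le f(z^l)-f^*\le C_k'\exp(-2^{k-2}l).$$
Hence $\limsup_l\|z^l-x^*\|^{1/l}\le\exp(-2^{k-2}/p)$. Since $k$ is arbitrary, the limit is zero.

**Part 3:** Under (H2), the last trial of class $0$ has $t_j=t_1^{(1+\sigma)^{j-1}}$. The same estimate gives the R-order $(1+\sigma)^{1/(4M)}>1$. $\square$

Combining Thm. 5.1 with Lem. 2.2(a) gives the result announced in the introduction.

**Corollary 5.2.** *Let $f=\max_{s\in S}f_s$ satisfy (2.1), with $S$ compact and $C^p$ selection functions whose derivatives up to that order are continuous in $(s,x)$. Suppose that their Taylor polynomials of degree $p$ at $x^*$ form a subanalytic set, which is automatic for finite $S$. Then Alg. 5.1 converges R-superlinearly to $x^*$ in the number of function evaluations. If $C^p$ is replaced by $C^{p+1}$, it converges with an R-order larger than one.*

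## 6 Lower bounds

We now show that the hypotheses are sharp already for $n=1$. The construction is a resisting oracle in the sense of Nemirovsky and Yudin [17]. Points that a method outputs are counted among its queries.

**Theorem 6.1.** *There is some $\bar\mu>0$ with the following property. Let $p\in\mathbb N$, let $(\mu_l)_l\subseteq(0,\bar\mu]$ be nonincreasing, and fix a deterministic method. Then there is a function $f=\max(f_1,f_2)$ on $U=(-1,1)$ that satisfies (2.1) and for which the $l$-th query $y^l$ obeys*
$$|y^l-x^*|\ge\prod_{i=1}^l\frac{\mu_i}{2}\qquad\forall l.$$
*This holds even if the oracle returns all derivatives of $f_1$ and $f_2$ at the query points. The functions $f_1,f_2$ are $C^{p-1}$, and their derivatives of order $p-1$ are Lipschitz with a constant that depends only on $p$. If $\mu_l\to0$, they are $C^p$.*

*Proof.* **Part 1:** Let $\psi$ be a $C^\infty$ function with support in $(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$. Choose $\bar\mu\le\frac16$ with $\bar\mu\|\psi'\|_\infty\le\frac12$. We construct smooth functions $\phi_l$ that equal $x-a_l$ on nested intervals $I_l=[a_l-r_l,a_l+r_l]$, starting from $a_1=0$, $r_1=1$ and $\phi_1(x)=x$.

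Given the query $y^l$, choose $a_{l+1}=a_l\pm\mu_lr_l$ such that $|y^l-a_{l+1}|\ge\mu_lr_l$. Set
$$r_{l+1}=\frac{\mu_lr_l}{2},\qquad\phi_{l+1}(x)=\phi_l(x)-(a_{l+1}-a_l)\,\psi\Big(\frac{x-a_l}{r_l}\Big),$$
and answer the query using $\pm\phi_{l+1}^p$.

We have $I_{l+1}\subseteq[a_l-r_l/4,a_l+r_l/4]$ and $y^l\notin I_{l+1}$. All later changes take place inside $I_{l+1}$. So every answer is correct for $f_{1,2}:=\pm\phi^p$, where $\phi$ is the uniform limit of the $\phi_l$. The common point $x^*$ of the intervals satisfies $\phi(x^*)=0$ and $|y^l-x^*|\ge r_{l+1}$, which is the stated bound.

**Part 2:** Away from $x^*$, the function $\phi$ is smooth. Its derivative differs from $1$ only on the disjoint shells $r_l/2\le|x-a_l|\le r_l$, on which $r_l/4\le|x-x^*|\le2r_l$. In particular $|\phi'-1|\le\frac12$, so $f=|\phi|^p$ satisfies (2.1).

For $x\in I_l\setminus\{x^*\}$ and $k\ge1$, the $k$-th derivative of $\phi(x)-(x-x^*)$ is bounded by $C_k\mu_l|x-x^*|^{1-k}$. Integration gives the same bound for $k=0$. By the Leibniz rule,
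$$\Big|\frac{d^k}{dx^k}\big(\phi(x)^p-(x-x^*)^p\big)\Big|\le C\mu_l\,|x-x^*|^{p-k}\qquad(0\le k\le p)$$
on $I_l\setminus\{x^*\}$, where $C$ depends only on $p$. Each $I_l$ is a neighborhood of $x^*$, so both smoothness assertions follow. $\square$

**Corollary 6.2.** *For deterministic methods, the following holds.*

*(a) Cor. 5.2 fails for $C^{p-1,1}$ selection functions, even for $|S|=2$.*

*(b) For $C^p$ selection functions, no fixed superlinear rate can be guaranteed.*

*(c) For $q\ge p\ge2$ and arbitrary compact $S$, no method is superlinear in oracle calls on the whole class of [1], Thm. 4.4, even with the oracle of order $q$ used there.*

*Proof.* For (a), take $\mu_l$ constant.

For (b), let $\varepsilon_l>0$ with $\varepsilon_l^{1/l}\to0$, and take $\mu_l=\min(\bar\mu,4\sup_{i\ge l}\varepsilon_i^{1/i})$. Then $|y^l-x^*|\ge(\mu_l/2)^l\ge2^l\varepsilon_l$ for large $l$.

For (c), take $\mu_l$ constant and $f=\phi^2$. The derivative $f'$ is Lipschitz on $[-1,1]$, with a constant $L$ that does not depend on the method. Hence
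$$f(x)=\max_{s\in[-1,1]}\Big(f(s)+f'(s)(x-s)-\tfrac L2(x-s)^2\Big)\qquad\forall x\in U.$$
This representation satisfies the assumptions of [1] for every $q$ and every $p\ge2$. With the active index $s=x$, the oracle of [1] reveals only $f(x)$, $f'(x)$ and $L$. So Thm. 6.1 applies. $\square$

## 7 Discussion and outlook

For max-type functions with growth of order $p$ and a subanalytic set of Taylor polynomials, the attainable speed depends on smoothness just as it does for Newton's method. Selection functions of class $C^{p+1}$ allow an order larger than one, those of class $C^p$ allow superlinear convergence, and those of class $C^{p-1,1}$ in general allow neither. The two positive statements need only function values. Several questions remain.

- The bound $(n+1)^2(2p)^{n^2}$ is independent of the number of selection functions, but we have made no attempt to optimize it. For small $|S|$ and available derivatives, we do not improve the explicit order per oracle call in [1]. Is there a bound that is polynomial in $n$ for fixed $p$?
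- A practical method would have to infer the tree and the weights from the observed values, in place of the enumeration in Alg. 5.1.
- The statement on serious steps in [1] holds for every compact index set. By Cor. 6.2(c), a statement on oracle calls cannot be this general. Subanalyticity is sufficient, but we do not know the weakest possible condition.
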